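# Optimal Source Estimation for Stochastic Parabolic Equations from Two Observation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of the source $f$ in $du=Au\,dt+R(t)f\,dt+g\,dw$, where $w$ is a scalar Brownian motion. The operator $A$, the positive factor $R$, the initial state and the noise profile $g$ are known, and $g$ excites at least two eigenvalues. From exact snapshots of $N^2$ paths at one time, Song and Zhang obtained a mean square error $O(N^{-4/3})$ for smooth sources. We determine how far this improves when the observation times may differ. Even complete trajectories leave a minimax risk over $L^2$ of at least $\|g\|^2/I$, where $I$ is the integral of $R^2$ over all paths. Finitely many exact snapshots attain this bound if and only if the excited eigenvalues satisfy the Müntz condition and certain Laplace transforms of $R$ have no common zero. Under the Müntz condition, which requires dimension at least two, it suffices to move one of the $N^2>1$ observations to any time outside a countable set, and for exponential $R$ we compute the risk of every design. If the condition fails and $R$ is absolutely continuous, a fixed finite set of times is worth at most a constant factor in the sample size. Finally, for absolutely continuous $R$ and white measurement errors of size $\varepsilon$, we prove a lower bound for each Fourier coefficient, which is sharp under density and Diophantine conditions. It confines the gain, up to constants, to eigenvalues below $\log(1/\varepsilon)$.

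## 1 Introduction

Source terms of stochastic partial differential equations are often recovered from moments of the solution. Niu et al. used statistics of final-time data to identify a random source in a fractional diffusion equation ([14]). Lü and Wang gave an account of uniqueness and stability for stochastic inverse problems ([13]). In practice, moments must be replaced by averages of finitely many samples. Jahn found the rates of spectral cut-off for averaged data in mildly ill-posed problems, where the parametric rate appears only if the variances of the inverted coefficients are summable ([11]). Pasemann and Reiß derived lower bounds for inference in stochastic evolution equations observed with additional errors ([15]).

Our starting point is the work of Song and Zhang on equation (1.1) below ([18]). They observe $N^2$ independent paths at the time $T$ and bound the mean square error of Tikhonov regularization by $CN^{-4/3}$ for smooth sources. They identify the ill-conditioned covariance of the data as the main obstacle and counter it by reweighting. However, one Brownian motion drives all modes of this equation, and the resulting correlations can also be used to cancel the noise. This leads to three questions:

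- Q1: What is the smallest error that any observation of the $N^2$ paths allows, and can $N^2$ snapshots attain it?
- Q2: For which equations and observation times does the cancellation fail?
- Q3: How much of the gain survives errors in the measurements?

The equation is

$$
\begin{cases}
du(x,t)=Au(x,t)\,dt+R(t)f(x)\,dt+g(x)\,dw(t), & (x,t)\in D\times(0,T],\\
u(x,t)=0, & (x,t)\in\partial D\times(0,T],\\
u(x,0)=u_0(x), & x\in D.
\end{cases}\tag{1.1}
$$

Here $D\subset\mathbb R^d$ is a bounded Lipschitz domain, and $Au=\sum_{j,k}(a_{jk}u_{x_j})_{x_k}-c(x)u$ is symmetric and uniformly elliptic, with $C^1(\bar D)$ coefficients and $c(x)\ge0$. Let $(\lambda_n,\varphi_n)$ be an orthonormal Dirichlet eigensystem of $-A$, so that $\lambda_n\asymp n^{2/d}$. We write $f_n,g_n,\dots$ for coefficients in this basis. The excited eigenvalues form the set

$$
\Lambda=\{\lambda_n:\ g_n\neq0\},
$$

taken without multiplicity.

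Let $u^{(1)},\dots,u^{(N^2)}$ solve (1.1) with independent Brownian motions $w^{(i)}$. A *design* $\mathcal D$ is a finite set of pairs $(i,t)$, $0<t\le T$, in which every index $i\le N^2$ occurs. The data are

$$
u^{(i)}(\cdot,t),\qquad (i,t)\in\mathcal D.\tag{1.2}
$$

The design of [18] is $\mathcal D_T=\{(i,T):i\le N^2\}$. Let $\mathcal T$ be the set of times occurring in $\mathcal D$, and let $T_i$ be the last time at which path $i$ is observed. Put

$$
I=\sum_{i=1}^{N^2}\int_0^{T_i}R(s)^2\,ds,\qquad \rho_t(z)=\int_0^te^{-z(t-s)}R(s)\,ds.
$$

Two conditions govern the problem:

$$
\sum_{\lambda\in\Lambda}\frac1\lambda=\infty,\tag{M}
$$

$$
\text{the entire functions }\rho_t,\ t\in\mathcal T,\text{ have no common zero in }\mathbb C.\tag{Z}
$$

**The results of this paper are the following.**

The minimax risk over $L^2(D)$ is at least $\|g\|^2/I$, even for complete trajectories. A design attains this value exactly when (M) and (Z) hold (Theorem 3.3), and two times satisfy (Z) with countably many exceptions (Theorem 3.2). Thus, under (M), moving one observation of $\mathcal D_T$ replaces $N^{-4/3}$ by $N^{-2}$, with the best possible constant and no smoothness assumption. On the smooth class of [18], the error is then even zero unless $g\in\operatorname{Dom}(A^2)$ (Theorem 3.4). This answers Q1.

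For $R=e^{at}$, under (M), we compute the risk of every design. If $g\notin H_0^1(D)$, it is finite precisely when two observation times have an irrational ratio (Theorem 4.1). If (M) fails and $R$ is absolutely continuous, data at finitely many fixed times can be simulated from proportionally many terminal observations (Theorem 4.2). This answers Q2.

For Q3, let $R$ be absolutely continuous and let every path be observed at the same times, with white errors of size $\varepsilon$. The risk for $f_n$ is at least a constant multiple of

$$
\frac1{N^2}\left[g_n^2\Big(1+\frac{\lambda_n^2}{\lambda_n+\log(1/\varepsilon)}\Big)+\varepsilon^2\lambda_n^2\right].
$$

Under a quantitative form of (M), this order is attained for almost every second time (Theorem 5.1). The cancellation therefore needs a precision exponential in the eigenvalue.

Several ingredients have precedents. Cheng et al. showed that (M) decides uniqueness for the temporal factor of a heat source whose spatial factor is known ([4]). In (1.1), an unknown function of space is superposed on an unknown forcing in time, and this produces (Z). Yang and Yuan used two times to recover a deterministic heat source from local data ([20]). Eliminating an unknown input between two channels without common zeros is the cross-relation method of Xu et al. ([19]). Kernels of incommensurable widths are classical in multichannel deconvolution ([1, 3]). Diophantine conditions occur in boxcar deconvolution ([12]) and in the snapshot problem for waves, which also has a rational–irrational dichotomy ([8]). We know of no earlier exact risk, or sharp dependence on the precision, for (1.1) with several observation times.

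Section 2 reduces the risk to a subspace of forcing terms. Section 3 identifies this subspace and proves the main theorem. Section 4 treats the two obstructions, and Section 5 treats measurement errors. Examples follow in Section 6 and conclusions in Section 7.

## 2 Preliminaries

In this section we write the data as a Gaussian shift model and derive two general bounds for its risk.

**Assumption 1.** The operator $A$ and the functions $u_0,g\in L^2(D)$ and $R$ are known, and $f\in L^2(D)$ is unknown. We have $0<c_R\le R\le C_R$ a.e. on $[0,T]$, and $\Lambda$ has at least two elements.

This assumption is in force throughout. For $\Theta\subset L^2(D)$ let

$$
\mathcal R(\mathcal D,\Theta)=\inf_{\tilde f}\sup_{f\in\Theta}\mathbb E\|\tilde f-f\|_{L^2(D)}^2,\qquad \mathcal R(\mathcal D)=\mathcal R(\mathcal D,L^2(D)),
$$

where $\tilde f$ ranges over all, possibly randomized, estimators based on (1.2).

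### 2.1 The mild solution and the observed data

For an interval $J=(t',t)$ and $v\in L^2(J)$, set

$$
\hat v_J(z)=\int_Je^{-z(t-s)}v(s)\,ds,\qquad \rho_J=\hat R_J.
$$

We use the subscript $t$ when $J=(0,t)$. Each $\rho_J$ is positive on the real axis. The mild solution of (1.1) has coefficients

$$
u_n(t)=e^{-\lambda_nt}u_{0,n}+\rho_t(\lambda_n)f_n+g_n\int_0^te^{-\lambda_n(t-s)}\,dw(s).\tag{2.1}
$$

Let $\mathbb H=\bigoplus_iL^2(0,T_i)$ and $W(v)=\sum_i\int_0^{T_i}v^{(i)}dw^{(i)}$. Then $W$ is an isonormal Gaussian process on $\mathbb H$. The vector $r=(R,\dots,R)$ satisfies $\|r\|^2=I$.

For $\alpha=(i,t)$ with $0<t\le T_i$, and $x\in\mathbb R$, let $k_x^\alpha\in\mathbb H$ have $i$-th component $e^{-x(t-s)}\mathbf 1_{(0,t)}(s)/\rho_t(x)$ and all other components zero. The snapshot $u^{(i)}(\cdot,t)$ is equivalent to the sequence

$$
X_n^\alpha:=\frac{u_n^{(i)}(t)-e^{-\lambda_nt}u_{0,n}}{\rho_t(\lambda_n)}=f_n+g_nW(k^\alpha_{\lambda_n}),\qquad n\ge1.\tag{2.2}
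$$

Direct calculation gives, for fixed $\alpha$ and all real $x$,

$$
\langle v,k_x^\alpha\rangle=\frac{\hat v^{(i)}_t(x)}{\rho_t(x)},\qquad \langle r,k_x^\alpha\rangle=1,\qquad \|k_x^\alpha\|^2\asymp\frac x2\coth\frac{xt}2\asymp1+|x|.\tag{2.3}
$$

### 2.2 Two classical results

**Lemma 2.1** (Müntz and Schwartz; [17], see also [5]). *Let $\tau>0$, and let $\Gamma\subset(0,\infty)$ have finitely many points in each bounded interval.*

(i) *If $\sum_{\lambda\in\Gamma}1/\lambda=\infty$, the functions $e^{-\lambda s}$, $\lambda\in\Gamma$, are complete in $L^2(0,\tau)$.*

(ii) *If the sum is finite, none of these functions lies in the closed span of the others in $L^2(0,\tau)$. Moreover, there is a constant $C$ such that $\|p\|_{L^2(0,\infty)}\le C\|p\|_{L^2(0,\tau)}$ for all their finite linear combinations $p$.*

**Lemma 2.2** (Krein and Bernstein; [16, Ch. 6], [2, Ch. 6]). *Let $\phi\not\equiv0$ be entire.*

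(i) *If $\phi$ is a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}z>0$, then it has exponential type $\max_\pm\limsup_{x\to+\infty}x^{-1}\log|\phi(\pm x)|$.*

(ii) *If $\phi$ has exponential type zero and is bounded on a line, it is constant.*

### 2.3 Bounds for the minimax risk

We begin with the standard Bayesian lower bound for a Gaussian shift.

**Lemma 2.3.** *Let $W$ be an isonormal process on a Hilbert space containing orthonormal vectors $v_1,\dots,v_p$. Let $y_1,\dots,y_p$ lie in a separable Hilbert space. Every estimator $\tilde y$ based on $W_\theta=W+\sum_l\theta_l\langle v_l,\cdot\rangle$ satisfies*

$$
\sup_{\theta\in\mathbb R^p}\mathbb E\Big\|\tilde y-\sum_l\theta_ly_l\Big\|^2\ge\sum_l\|y_l\|^2.
$$

*Proof.* Give the $\theta_l$ independent $\mathcal N(0,\sigma^2)$ priors. On the orthogonal complement of the $v_l$, the process $W_\theta$ is independent of $\theta$ and the variables $W_\theta(v_l)=\theta_l+W(v_l)$ jointly. Under the posterior, the $\theta_l$ are therefore independent with variance $\sigma^2/(1+\sigma^2)$. The Bayes risk is this number times $\sum_l\|y_l\|^2$. Let $\sigma\to\infty$. ∎

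The forcing terms that the data cannot distinguish, coefficient by coefficient, from a change of source form the closed subspace

$$
\mathcal V=\{v\in\mathbb H:\ \text{for each }\lambda\in\Lambda,\ \langle v,k_\lambda^\alpha\rangle\text{ is the same for all }\alpha\in\mathcal D\}.
$$

Denote the common value by $\phi_v(\lambda)$. By (2.3), $r\in\mathcal V$, $\phi_r=1$ and $|\phi_v|\le\|v\|_\infty/c_R$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and set

$$
\kappa(\lambda)=\|\Pi k_\lambda^\alpha\|^2=\sup\{\phi_v(\lambda)^2:\ v\in\mathcal V,\ \|v\|\le1\},\qquad\lambda\in\Lambda,\ \alpha\in\mathcal D.
$$

Terms with $g_n=0$ are omitted from sums involving $\phi_v$ or $\kappa$.

**Lemma 2.4.**

(i) *For each $k\in\mathcal V^\perp$ there is a Borel function of the data that equals $W(k)$ a.s., whatever $f$ is.*

(ii) *If $\sum_ng_n^2\kappa(\lambda_n)<\infty$, there is an estimator with coefficients $\tilde f_n=f_n+g_nW(\Pi k_{\lambda_n}^\alpha)$, $\alpha\in\mathcal D$. Hence $\mathcal R(\mathcal D)\le\sum_ng_n^2\kappa(\lambda_n)$.*

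(iii) *If $v_1,\dots,v_p\in\mathcal V$ are orthonormal and each $\phi_{v_l}$ is bounded, then $\mathcal R(\mathcal D)\ge\sum_l\sum_ng_n^2\phi_{v_l}(\lambda_n)^2$.*

*Proof.* (i) The space $\mathcal V^\perp$ is the closed span of the vectors $k^\alpha_{\lambda_n}-k^\beta_{\lambda_n}$ with $\alpha,\beta\in\mathcal D$ and $g_n\neq0$. On these vectors $W$ takes the observed values $(X_n^\alpha-X_n^\beta)/g_n$. Choose finite combinations $k_j$ of them with $\|k_j-k\|\le2^{-j}$. Then $W(k_j)\to W(k)$ a.s.

(ii) Subtract $g_nW(k_{\lambda_n}^\alpha-\Pi k_{\lambda_n}^\alpha)$ from $X_n^\alpha$, using (i).

(iii) Put $y_l=\sum_n\phi_{v_l}(\lambda_n)g_n\varphi_n\in L^2(D)$. For $f=\sum_l\theta_ly_l$, formula (2.2) reads $X_n^\alpha=g_nW_\theta(k_{\lambda_n}^\alpha)$. Apply Lemma 2.3. ∎

**Remark 2.1.** For $\mathcal D_T$, the space $\mathcal V$ contains all vectors $N^{-1}(v,\dots,v)$. Letting $v$ run through an orthonormal basis of bounded functions in (iii) gives a lower bound that the sample mean of (2.2) attains:

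$$
\mathcal R(\mathcal D_T)=\frac1{N^2}\sum_ng_n^2\|k_{\lambda_n}^{(1,T)}\|^2\asymp\frac1{N^2}\sum_n\lambda_ng_n^2.\tag{2.4}
$$

Thus, with one observation time, the risk over $L^2(D)$ is infinite unless $g\in H_0^1(D)$.

## 3 The inverse problem with several observation times

We first show that (M) and (Z) reduce $\mathcal V$ to a line, and then derive the optimal error.

### 3.1 Uniqueness

**Theorem 3.1.** *If (M) and (Z) hold, then $\mathcal V=\mathbb Rr$. If either fails, there is $v\in\mathcal V$ for which $\phi_v$ is bounded and not constant on $\Lambda$.*

In deterministic terms, replace $dw^{(i)}$ by $v^{(i)}(t)\,dt$. The first statement says that the data determine $(f,v)$ up to the unavoidable change $(f+\theta g,\ v-\theta r)$.

*Proof.* **Step 1: the cross relation.** Assume (M), and let $v\in\mathcal V$ and $(i,t),(j,t')\in\mathcal D$. The function $\hat v_t^{(i)}\rho_{t'}-\hat v_{t'}^{(j)}\rho_t$ is the Laplace transform of a continuous function supported in $[0,2T]$. It vanishes on $\Lambda$ by (2.3), so it vanishes identically by Lemma 2.1(i). Consequently the meromorphic function

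$$
\phi(z)=\frac{\hat v_t^{(i)}(z)}{\rho_t(z)}\quad\text{is the same for all }(i,t)\in\mathcal D.\tag{3.1}
$$

**Step 2: the quotient is constant.** Assume also (Z). At each point some denominator in (3.1) is nonzero, so $\phi$ is entire. The numerator and denominator are bounded for $\operatorname{Re}z>0$. After multiplication by $e^{zt}$, they are bounded for $\operatorname{Re}z<0$. On the real axis, (2.3) gives $|\phi(x)|\le C(1+|x|)^{1/2}$. By Lemma 2.2(i), $\phi$ has exponential type zero.

The function $(\phi(z)-\phi(0))/z$ also has type zero, and it tends to zero along the real axis. It vanishes by Lemma 2.2(ii). Hence $\hat v_{T_i}^{(i)}=\phi(0)\rho_{T_i}$ for every $i$, which gives $v=\phi(0)r$.

**Step 3: failure of (M).** Fix $\lambda_*\in\Lambda$. The observation times of path $i$ cut $(0,T_i)$ into intervals $J$. By Lemma 2.1(ii), we can choose $v^{(i)}$ on each $J$ so that $\hat v_J^{(i)}(\lambda_*)=\rho_J(\lambda_*)$ and $\hat v_J^{(i)}=0$ on $\Lambda\setminus\{\lambda_*\}$. If $t$ is an endpoint of these intervals, then

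$$
\hat v_t(z)=\sum_{J\subset(0,t)}e^{-z(t-\sup J)}\hat v_J(z),\tag{3.2}
$$

and the same holds for $\rho_t$. Thus $v\in\mathcal V$, and $\phi_v$ is the indicator of $\{\lambda_*\}$.

**Step 4: failure of (Z) when (M) holds.** Let $\zeta$ be a common zero, which is necessarily nonreal. The function $y(s)=\rho_s(\zeta)$ solves $y'+\zeta y=R$ and vanishes on $\mathcal T\cup\{0\}$. Integration by parts gives $\rho_t(z)=(\zeta-z)\hat y_t(z)$ for $t\in\mathcal T$. Taking $v^{(i)}=\operatorname{Im}y$ for all $i$, we obtain $v\in\mathcal V$ and $\phi_v(\lambda)=\operatorname{Im}\frac1{\zeta-\lambda}$. This function is nonzero and tends to zero along the infinite set $\Lambda$. ∎

Condition (Z) is easy to satisfy for every admissible $R$.

**Theorem 3.2.** *Let $E$ be the set of $t\in(0,T]$ for which $\rho_t$ and $\rho_T$ have a common zero. Then $E$ is at most countable. Moreover, every zero $\zeta$ of $\rho_T$ satisfies $|\operatorname{Im}\zeta|>\pi/T$.*

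*Proof.* Suppose $\rho_{t'}(\zeta)=\rho_t(\zeta)=0$ with $0\le t'<t$. Then $\int_{t'}^te^{\zeta s}R(s)\,ds=0$, and so

$$
\int_{t'}^te^{s\operatorname{Re}\zeta}\cos\Big(\big(s-\tfrac{t+t'}2\big)\operatorname{Im}\zeta\Big)R(s)\,ds=0.
$$

Since $R>0$, this forces $(t-t')|\operatorname{Im}\zeta|>\pi$. Each of the countably many zeros of $\rho_T$ therefore contributes finitely many times to $E$. The choice $t'=0$, $t=T$ gives the last assertion. ∎

### 3.2 Optimal estimation

**Theorem 3.3.** *Under Assumption 1, every design satisfies*

$$
\mathcal R(\mathcal D)\ge\frac{\|g\|^2_{L^2(D)}}I.\tag{3.3}
$$

*The bound remains valid if each path $u^{(i)}$ is observed on all of $[0,T_i]$. Equality holds in (3.3) if and only if (M) and (Z) hold. In that case there is an estimator such that, for every $f\in L^2(D)$,*

$$
\tilde f=f+\frac{\xi}{\sqrt I}\,g\quad\text{a.s.},\qquad \xi=\frac{W(r)}{\sqrt I}\sim\mathcal N(0,1).\tag{3.4}
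$$

*Each $u^{(i)}(\cdot,t)$ with $t\le T_i$ is then a.s. equal to a function of the data that does not depend on $f$.*

*Proof.* **Step 1: the lower bound.** Take $v_1=r/\sqrt I$, $y_1=g/\sqrt I$ and $f=\theta y_1$. By (2.3), we have $X_n^\alpha=g_nW_\theta(k_{\lambda_n}^\alpha)$ for all $\alpha=(i,t)$ with $0<t\le T_i$. The complete trajectories are thus functions of $W_\theta$, and Lemma 2.3 gives (3.3).

**Step 2: sufficiency.** Under (M) and (Z), Theorem 3.1 gives $\Pi k_\lambda^\alpha=r/I$. Lemma 2.4(ii) yields (3.4), and hence equality. For any $\beta=(i,t)$ with $0<t\le T_i$, the vector $k_{\lambda_n}^\beta-r/I$ is orthogonal to $r$. Therefore

$$
X_n^\beta=\tilde f_n+g_nW(k_{\lambda_n}^\beta-r/I)
$$

is a function of the data, by Lemma 2.4(i).

**Step 3: necessity.** If (M) or (Z) fails, take $v$ from Theorem 3.1. Subtract its component along $r$ and normalize the result to obtain $v_2$. Then $\phi_{v_2}$ is bounded and not identically zero on $\Lambda$. Lemma 2.4(iii), applied to $v_1,v_2$, makes (3.3) strict. ∎

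**Remark 3.1.** Assume (M) and $N\ge2$, and move one observation of $\mathcal D_T$ to a time $t\notin E$. The risk over $L^2(D)$ drops from (2.4), which may be infinite, to exactly

$$
\frac{\|g\|^2}{(N^2-1)\int_0^TR^2\,ds+\int_0^tR^2\,ds}.
$$

The remaining uncertainty is one-dimensional. For every $f$ and $z>0$, the segment $\{\tilde f+sg:\ |s|\le z/\sqrt I\}$ contains $f$ with probability exactly $\mathbb P(|\xi|\le z)$.

The bound $CN^{-4/3}$ of [18, Theorem 3.2] is proved there for sources in the class

$$
\Theta_K=\Big\{f:\ \sum_n\lambda_n^4(f_n-f_n^0)^2\le K^2\Big\},
$$

where $f^0\in L^2(D)$ and $K>0$ are given. On this class we have the following alternative.

**Theorem 3.4.** *Assume (M) and (Z). If $g\notin\operatorname{Dom}(A^2)$, then $\mathcal R(\mathcal D,\Theta_K)=0$. If $g\in\operatorname{Dom}(A^2)$, then*

$$
\frac{\|g\|^2}{I+\pi^2\|A^2g\|^2/K^2}\le\mathcal R(\mathcal D,\Theta_K)\le\frac{\|g\|^2}I.
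$$

*Proof.* In the first case, the map $(f,s)\mapsto f+sg$ is continuous and injective on the $\sigma$-compact set $\Theta_K\times\mathbb R$. Its inverse is therefore Borel, and it recovers $f$ from (3.4).

In the second case, the upper bound follows from (3.4). For the lower bound, consider $f=f^0+\theta g$ with $|\theta|\le m:=K/\|A^2g\|$. The data are functions of $\theta+W(r)/I\sim\mathcal N(\theta,1/I)$ and of independent noise whose law does not involve $\theta$. The van Trees inequality ([7]) bounds the Bayes risk for $\theta$ below by $1/(I+I_0)$, where $I_0$ is the Fisher information of the prior. The prior density $m^{-1}\cos^2(\pi\theta/2m)$ on $[-m,m]$ has $I_0=\pi^2/m^2$. Projecting an estimator of $f$ onto the line $f^0+\mathbb Rg$ completes the proof. ∎

## 4 Commensurable times and sparse spectra

Theorem 3.3 shows that something is lost when (Z) or (M) fails. In this section we quantify the loss.

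### 4.1 Commensurable times

The numerical examples of [18] use $R(t)=e^t$. For such factors the risk is explicit. Write $S(x)=x^{-1}\sinh x$, with $S(0)=1$.

**Theorem 4.1.** *Assume (M) and $R(t)=e^{at}$ with $a\in\mathbb R$. If two times in $\mathcal T$ have an irrational ratio, then $\mathcal R(\mathcal D)=\|g\|^2/I$. Otherwise, let $h$ be the largest number with $\mathcal T\subset h\mathbb Z$. Then*

$$
\mathcal R(\mathcal D)=\frac1I\sum_ng_n^2\,\frac{S(ah)\,S(\lambda_nh)}{S\big((\lambda_n+a)h/2\big)^2},\tag{4.1}
$$

*which is finite if and only if $g\in H_0^1(D)$.*

*Proof.* The zeros of $\rho_t$ are $-a+2\pi\mathrm ik/t$, $k\in\mathbb Z\setminus\{0\}$. The first statement thus follows from Theorem 3.3.

For the second, let $v\in\mathcal V$ and $\alpha=(i,t)\in\mathcal D$. Let $p^\alpha$ be the $t$-periodic extension to $\mathbb R$ of the restriction of $v^{(i)}/R$ to $(0,t)$. Summing a geometric series gives

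$$
\frac{\hat v_t^{(i)}(z)}{\rho_t(z)}=-(z+a)\int_0^\infty e^{(z+a)s}p^\alpha(s)\,ds,\qquad\operatorname{Re}z<-a.
$$

By (3.1), all the $p^\alpha$ agree on $(0,\infty)$, and hence on $\mathbb R$. Their common value $p$ has every $t\in\mathcal T$ as a period, so it has period $h$.

Conversely, every $h$-periodic $p\in L^2_{\rm loc}$ gives an element $v=(Rp,\dots,Rp)$ of $\mathcal V$, with

$$
\phi_v(\lambda)=\frac{\int_0^he^{(\lambda+a)s}p\,ds}{\int_0^he^{(\lambda+a)s}\,ds},\qquad\|v\|^2=I\,\frac{\int_0^he^{2as}p^2\,ds}{\int_0^he^{2as}\,ds}.
$$

The Cauchy–Schwarz inequality and its case of equality give

$$
\kappa(\lambda)=\frac{\int_0^he^{2as}ds\int_0^he^{2\lambda s}ds}{I\big(\int_0^he^{(\lambda+a)s}ds\big)^2}=\frac{S(ah)S(\lambda h)}{I\,S((\lambda+a)h/2)^2}.
$$

Bounded functions are dense in $\mathcal V$, so $\mathcal V$ has an orthonormal basis of bounded functions. By Parseval's identity, the bounds (ii) and (iii) of Lemma 2.4 then coincide, which proves (4.1). Finally, $\kappa(\lambda)\asymp\lambda$ on $\Lambda$. ∎

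**Remark 4.1.** Assume (M), and take $R=1$ and one path observed at the times $t$ and $T=1$. For irrational $t$ the risk is $\|g\|^2$. For $t=p/q$ in lowest terms it is

$$
\sum_ng_n^2\,\frac{\lambda_n}{2q}\coth\frac{\lambda_n}{2q},
$$

the same as for $q$ equally spaced snapshots. Like Thomae's function, the risk depends only on the denominator.

### 4.2 Sparse spectra

When (M) fails, as it always does for $d=1$, additional times can be traded for additional samples.

**Theorem 4.2.** *Suppose that (M) fails and $R$ is absolutely continuous. For each finite $\mathcal T\subset(0,T]$ there is an integer $q$ with the following property. For every $N$, the data of any design with times in $\mathcal T$ can be simulated exactly, without knowledge of $f$, from $(qN)^2$ independent copies of $u(\cdot,T)$. In particular, over every class $\Theta$, the design has minimax risk at least that of $(qN)^2$ terminal observations.*

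*Proof.* We may assume that every path is observed at all times in $\mathcal T$. For consecutive points $t'<t$ of $\mathcal T\cup\{0\}$ and $J=(t',t)$, put

$$
X_n^J=\frac{u_n(t)-e^{-\lambda_n|J|}u_n(t')}{\rho_J(\lambda_n)}=f_n+\frac{g_n}{\rho_J(\lambda_n)}\int_Je^{-\lambda_n(t-s)}\,dw(s).
$$

These sequences are independent for different intervals and paths, and together they determine the data. Define $X^{(0,T)}$ in the same way.

**Step 1: comparison of covariances.** We claim that, for finitely supported real sequences $(c_n)$,

$$
\operatorname{var}\sum_nc_nX_n^{(0,T)}\le C\operatorname{var}\sum_nc_nX_n^J.\tag{4.2}
$$

The variance on the right is $\|p\|^2_{L^2(0,|J|)}$, where $p(s)=\sum_nc_ng_ne^{-\lambda_ns}/\rho_J(\lambda_n)$. The one on the left is $\|\tilde p\|^2_{L^2(0,T)}$, where the tilde multiplies the coefficient of $e^{-\lambda s}$ by $m(\lambda)=\rho_J(\lambda)/\rho_T(\lambda)$.

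Integration by parts gives

$$
z\rho_J(z)=R(t)-R(t')e^{-z|J|}-\int_Je^{-z(t-s)}R'(s)\,ds.\tag{4.3}
$$

This tends uniformly to $R(t)>0$ as $\operatorname{Re}z\to\infty$. Hence $m$ is bounded and holomorphic in a half-plane $\operatorname{Re}z>\sigma>0$.

Split $p=p_1+p_2$ according to $\lambda\le\sigma$ or $\lambda>\sigma$. By Lemma 2.1(ii), the finitely many coefficients of $p_1$ are bounded by $C\|p\|_{L^2(0,|J|)}$. It therefore suffices to treat $p_2$. By the Paley–Wiener theorem, multiplication of Laplace transforms by $m(\cdot+\sigma)$ is a bounded operator on $L^2(0,\infty)$. Its adjoint maps $e^{\sigma s}p_2$ to $e^{\sigma s}\tilde p_2$. Lemma 2.1(ii) for the exponents $\lambda-\sigma$ now gives

$$
\|\tilde p_2\|_{L^2(0,T)}\le\|e^{\sigma s}\tilde p_2\|_{L^2(0,\infty)}\le C\|e^{\sigma s}p_2\|_{L^2(0,\infty)}\le C\|p_2\|_{L^2(0,|J|)}.
$$

This proves (4.2).

**Step 2: simulation.** Let $\Sigma_J$ be the covariance of $X^J$, and let $q_J$ be an integer exceeding the constant in (4.2). Then $\Sigma_J-\Sigma_{(0,T)}/q_J$ is positive semidefinite. Add an independent centered Gaussian sequence with this covariance to the mean of $q_J$ copies of $X^{(0,T)}$. The result has the law of $X^J$. Doing this for each interval and path uses $N^2\sum_Jq_J$ terminal observations. ∎

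## 5 Estimation with measurement errors

The preceding sections use exact snapshots, as does the error analysis of [18]. We now determine how much precision the cancellation requires.

In this section $R$ is absolutely continuous, and every path is observed at all times of a fixed finite set $\mathcal T\ni T$. The data are

$$
u_m^{(i)}(t)+\varepsilon\,\xi_m^{i,t},\qquad m\ge1,\quad t\in\mathcal T,\quad i\le N^2,\tag{5.1}
$$

where the $\xi_m^{i,t}$ are standard Gaussian variables, independent of each other and of the paths. Let $0<\varepsilon\le1/e$ and $b=\log(1/\varepsilon)$, and put

$$
\mathcal R_n=\inf_{\tilde f_n}\sup_{f\in L^2(D)}\mathbb E(\tilde f_n-f_n)^2,\qquad\Phi_n=g_n^2\Big(1+\frac{\lambda_n^2}{\lambda_n+b}\Big)+\varepsilon^2\lambda_n^2.
$$

The upper bound needs quantitative versions of (M) and (Z).

**Assumption 2.** There are constants $C_0,C_1\ge1$ such that:

(a) for some indices $n_1,n_2,\dots$, the numbers $\mu_k=\lambda_{n_k}$ satisfy $\mu_{k+1}-\mu_k\ge1/C_0$ and $\mu_k\le C_0k$, and $|g_{n_k}|\ge e^{-C_0k}$;

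(b) for some $t_*\in\mathcal T$, we have $|\rho_{t_*}(\zeta)|\ge e^{-C_1|\zeta|}$ at every zero $\zeta$ of $\rho_T$.

**Theorem 5.1.** *Let $R$ be absolutely continuous. The following hold with positive constants independent of $n$, $N$ and $\varepsilon$.*

(i) *We always have $\mathcal R_n\ge c\,\Phi_n/N^2$.*

(ii) *Under Assumption 2, $\mathcal R_n\le C\,\Phi_n/N^2$. This bound is attained by an unbiased linear estimator that uses finitely many coefficients.*

(iii) *Condition (b) holds, with some $C_1$, for almost every $t_*\in(0,T)$.*

Both bounds concern the system

$$
\rho_t(\lambda_m)f_m=g_m\hat v_t(\lambda_m)+\varepsilon e_m^t,\qquad t\in\mathcal T,\tag{5.2}
$$

in which a source $f$ is imitated by a forcing $v\in L^2(0,T)$ and errors $e=(e_m^t)$. We call $\|v\|^2+\sum_{m,t}(e_m^t)^2$ the *energy* of a solution.

### 5.1 The lower bound

*Proof of Theorem 5.1(i).* Suppose $f\in L^2(D)$ solves (5.2) for all $m$, with energy $\mathcal E\in(0,\infty)$. The data for the source $\theta f$ arise from those for the source $0$ by shifting the noise of each path by $\theta(v,e)$. Lemma 2.3 gives

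$$
\mathcal R_n\ge\frac{f_n^2}{N^2\mathcal E}.\tag{5.3}
$$

The solution $f=g$, $v=R$, $e=0$ yields the term $g_n^2$. The solution with $f=\varphi_n$ and $v=0$ yields $\varepsilon^2\lambda_n^2$, because $\rho_t(\lambda_n)\le C_R/\lambda_n$. It remains to obtain $g_n^2\lambda_n^2/(\lambda_n+b)$.

**Step 1: an oscillating pulse.** The times in $\mathcal T$ cut $(0,T)$ into intervals $J$. Let $4\delta$ be their smallest length. Write $\mathscr L\chi(\lambda)=\int_{\mathbb R}e^{-\lambda s}\chi(s)\,ds$, and similarly for measures.

Fix a real Schwartz function $\chi_0$ whose Fourier transform vanishes on $(-1,1)$ and which satisfies $\int_0^\infty\chi_0=1$. For instance, take $\chi_0(s)=\int y\sin(sy)\psi(y)\,dy$, where $\psi\in C_c^\infty(1,2)$ has integral one.

Let $k=\lceil b\rceil$. We use an Ehrenpreis cut-off $\vartheta$ (see [10, Ch. 1]), obtained by convolving $\mathbf 1_{[-3\delta/4,3\delta/4]}$ with $k$ copies of the uniform density on $[-\delta/(4k),\delta/(4k)]$. It takes values in $[0,1]$, equals one on $[-\delta/2,\delta/2]$ and vanishes outside $[-\delta,\delta]$. Also, $\|\vartheta^{(j)}\|_\infty\le(4k/\delta)^j$ for $j\le k$. For a constant $M\ge8e/\delta$, set

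$$
\omega=M(\lambda_n+b),\qquad\chi(s)=\vartheta(s)\chi_0(\omega s),\qquad\chi_\pm=\chi\mathbf 1_{\{\pm s>0\}}.
$$

Then $\|\chi\|_2\le C\omega^{-1/2}$. Plancherel's theorem and Leibniz's rule give, for $\lambda>0$,

$$
\begin{aligned}
|\mathscr L\chi(\lambda)|&\le C\omega^{-1/2-k}\big\|(\vartheta e^{-\lambda s})^{(k)}\big\|_2\le C\omega^{-1/2-k}(4k/\delta+\lambda)^ke^{\delta\lambda}\\
&\le C\omega^{-1/2}\Big(\frac{4k}{\delta\omega}\Big)^ke^{2\delta\lambda}\le C\omega^{-1/2}\varepsilon\,e^{2\delta\lambda}.
\end{aligned}\tag{5.4}
$$

For $y>0$ we have $|1-\vartheta(y/\omega)e^{-\lambda_ny/\omega}|\le(1+2/\delta)y/M$. Hence, for a sufficiently large fixed $M$,

$$
\omega\,\mathscr L\chi_+(\lambda_n)=\int_0^\infty\chi_0(y)\vartheta(y/\omega)e^{-\lambda_ny/\omega}\,dy\ge\frac12.\tag{5.5}
$$

**Step 2: the hidden source.** Put $\phi(\lambda)=\lambda\,\mathscr L\chi_+(\lambda)$ and $f_m=\phi(\lambda_m)g_m$. Since $|\phi|\le\|\chi_0\|_\infty$, we have $f\in L^2(D)$.

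For $J=(t',t)$, let $\nu$ be the distributional derivative of $s\mapsto R(t-s)\mathbf 1_{(0,|J|)}(s)$. It is a finite measure, and $\mathscr L\nu(\lambda)=\lambda\rho_J(\lambda)$. Let $\nu_1$ and $\nu_2$ be its restrictions to $[0,|J|/2)$ and $[|J|/2,|J|]$. Define $v$ on $J$ by

$$
v(t-s)=(\chi_+*\nu_1-\chi_-*\nu_2)(s).
$$

The right side is supported in $[0,|J|]$ and has $L^2$ norm at most $C\omega^{-1/2}$. Taking Laplace transforms gives

$$
\phi\rho_J-\hat v_J=\mathscr L\chi\cdot\mathscr L\nu_2.
$$

Since $|\mathscr L\nu_2(\lambda)|\le Ce^{-2\delta\lambda}$, it follows from (5.4) and (3.2) that $|\phi\rho_t-\hat v_t|\le C\varepsilon\omega^{-1/2}$ on $(0,\infty)$ for all $t\in\mathcal T$.

Thus (5.2) holds with $|e_m^t|\le C|g_m|\omega^{-1/2}$, and $\mathcal E\le C/\omega$. By (5.5), $|f_n|\ge|g_n|\lambda_n/(2\omega)$. Now (5.3) gives $\mathcal R_n\ge cN^{-2}g_n^2\lambda_n^2/\omega$, as required. ∎

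### 5.2 The upper bound

We replace the two uniqueness arguments in Theorem 3.1 by estimates. The first lemma is akin to the logarithmic stability of the Hausdorff moment problem ([6, 9]).

**Lemma 5.1.** *Let $(\mu_k)$ be as in Assumption 2(a). There are $\eta\in(0,1)$ and $b_0$ with the following property. If $b\ge b_0$, and an entire function $\Psi$ satisfies*

$$
|\Psi(z)|\le\max(1,e^{-2T\operatorname{Re}z})\quad(z\in\mathbb C),\qquad|\Psi(\mu_k)|\le e^{C_0k-b}\quad(k\le b),
$$

*then $|\Psi(z)|\le3e^{-\eta b}$ for $|z|\le\eta b$.*

The proof is given in Appendix A.1. The second lemma locates the zeros of $\rho_T$. Put

$$
\Omega(z)=\max(1,e^{-T\operatorname{Re}z}),\qquad z_k=\frac1T\Big(\log\frac{R(0)}{R(T)}+2\pi\mathrm ik\Big),\quad k\in\mathbb Z.
$$

**Lemma 5.2.** *For large $|z|$ outside the discs $|z-z_k|<1/T$, we have $|z\rho_T(z)|\ge c\,\Omega(z)$. For large $|k|$, the $k$-th disc contains exactly one zero $\zeta$ of $\rho_T$, and $|\rho_T'(\zeta)|\ge c/|\zeta|$.*

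*Proof.* Let $G(z)=R(T)-R(0)e^{-zT}$. It has simple zeros at the $z_k$ and no others. By its periodicity and its behavior as $\operatorname{Re}z\to\pm\infty$, we have $|G|\ge c\,\Omega$ outside the discs.

Formula (4.3) gives $z\rho_T=G+o(\Omega)$ as $|z|\to\infty$. To see this, approximate $R'$ in $L^1$ by $C^1$ functions and integrate by parts. The first assertion follows, and Rouché's theorem counts the zeros. The minimum modulus principle for $z\rho_T(z)/(z-\zeta)$ on the disc bounds the derivative. ∎

*Proof of Theorem 5.1(ii).* **Step 1: reduction to (5.2).** Averaging over paths divides variances by $N^2$, so we take $N=1$. We use only the times $t_*,T$ and the indices $m\in\{n\}\cup\{n_k:k\le b\}$.

After subtraction of the initial state, these data form a finite linear model $Y=Ff+\text{noise}$. Here $F$ is injective and the covariance $\Sigma$ is positive definite. The least energy of a solution of (5.2) with given $f$, for these times and indices, is $f^\top F^\top\Sigma^{-1}Ff$. The generalized least squares estimator of $f_n$ is unbiased with variance $[(F^\top\Sigma^{-1}F)^{-1}]_{nn}$. This variance is therefore the supremum of $f_n^2$ over solutions of energy at most one.

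Fix such a solution and put $\phi=\hat v_T/\rho_T$. Since $\rho_T(\lambda_n)\ge c/\lambda_n$, we have $|f_n|\le|g_n\phi(\lambda_n)|+C\varepsilon\lambda_n$. It suffices to prove

$$
\phi(\lambda)^2\le C\Big(1+\frac{\lambda^2}{\lambda+b}\Big),\qquad\lambda\ge\lambda_1.\tag{5.6}
$$

By (2.3), $\phi(\lambda)^2\le C(1+\lambda)$ for $\lambda\ge0$. This proves (5.6) when $b$ is bounded, and when $\lambda$ exceeds any fixed multiple of $b$. We may thus assume that $b$ is large.

**Step 2: the approximate cross relation.** Let $\Psi=\hat v_T\rho_{t_*}-\hat v_{t_*}\rho_T$. Then $|\Psi|\le C\Omega^2$. For the chosen indices, (5.2) gives

$$
g_m\Psi(\lambda_m)=\varepsilon\big(e_m^{t_*}\rho_T(\lambda_m)-e_m^T\rho_{t_*}(\lambda_m)\big).
$$

By Assumption 2(a), Lemma 5.1 applies to a fixed multiple of $\Psi$. Hence

$$
|\Psi(z)|\le Ce^{-\eta b},\qquad|z|\le\eta b.\tag{5.7}
$$

**Step 3: a contour integral.** Let $\ell$ be the largest odd multiple of $\pi/T$ with $(2C_1+2)\ell\le\eta b$, so that $\ell\asymp b$. By Step 1 we may assume $\lambda\le\ell/2$. Let $Q$ be the square with vertices $(\pm1\pm\mathrm i)\ell$, and put

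$$
H(z)=\frac1{z-\lambda}-\frac1z=\frac\lambda{z(z-\lambda)}.
$$

The residue theorem gives

$$
\phi(\lambda)-\phi(0)=\frac1{2\pi\mathrm i}\oint_{\partial Q}\phi H\,dz-\sum_{\zeta\in Q,\ \rho_T(\zeta)=0}\operatorname{Res}_\zeta(\phi H).\tag{5.8}
$$

By Cauchy–Schwarz, $|\hat v_T(z)|\le\Omega(z)|2\operatorname{Re}z|^{-1/2}$. The contour avoids the discs of Lemma 5.2, so $|\phi(z)|\le C|z||\operatorname{Re}z|^{-1/2}$ on it. The integral in (5.8) is thus at most

$$
\frac{C\lambda}\ell\oint_{\partial Q}|\operatorname{Re}z|^{-1/2}|dz|\le\frac{C\lambda}{\sqrt\ell}.
$$

For the residues, write

$$
\phi=\frac{\hat v_{t_*}}{\rho_{t_*}}+\frac\Psi{\rho_T\rho_{t_*}}.
$$

The first term is holomorphic at the zeros of $\rho_T$. By Theorem 3.2, $H$ is bounded within distance $1/T$ of these zeros, uniformly in $\lambda$. By (5.7), Assumption 2(b) and Lemma 5.2, each residue is at most $C\ell e^{2C_1\ell-\eta b}\le C\ell e^{-2\ell}$. For the finitely many zeros not covered by Lemma 5.2, the same bound follows by integrating over fixed small circles.

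There are $O(\ell)$ zeros in $Q$, so the sum of the residues is bounded. We obtain $|\phi(\lambda)|\le C(1+\lambda/\sqrt b)$. Since $\lambda\le b$, this proves (5.6). ∎

*Proof of Theorem 5.1(iii).* By Lemma 5.2, the zeros $\zeta$ of $\rho_T$ lie in a vertical strip. On a subinterval $[s_0,s_1]\subset[0,T]$ of length at most $1/|\zeta|$, the function

$$
t\longmapsto\operatorname{Re}\big(e^{-\mathrm is_0\operatorname{Im}\zeta}e^{\zeta t}\rho_t(\zeta)\big)
$$

has derivative $e^{t\operatorname{Re}\zeta}\cos((t-s_0)\operatorname{Im}\zeta)R(t)\ge c$. The set $\{t:|\rho_t(\zeta)|<e^{-|\zeta|}\}$ therefore has measure at most $C|\zeta|e^{-|\zeta|}$. These bounds are summable over the zeros. By the Borel–Cantelli lemma, almost every $t$ belongs to only finitely many of these sets. If also $t\notin E$, the finitely many corresponding values $\rho_t(\zeta)$ are nonzero, and (b) holds for large $C_1$. ∎

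**Remark 5.1.** Direct inversion at the single time $T$ estimates $f_n$ with risk of order $N^{-2}(\lambda_ng_n^2+\varepsilon^2\lambda_n^2)$. For $\lambda_n\ge\log(1/\varepsilon)$, no fixed finite set of times improves this order. Under Assumption 2, a second time removes the whole factor $\lambda_n$ from the first term when $\lambda_n\le\sqrt{\log(1/\varepsilon)}$.

## 6 Examples

We apply the theorems to the equations tested in [18] and to their analogues in higher dimensions. Throughout, $T=1$ and $R(t)=e^t$. In general, (M) holds for $d\ge2$ whenever the eigenvalues have bounded multiplicities and all $g_n$ are nonzero, because $\lambda_n\asymp n^{2/d}$.

**Example 6.1 (the interval).** The two examples of [18] have $D=(0,\pi)$, with $g(x)=x$ or $g=1/2$. Condition (M) fails, and $g\notin H_0^1(D)$. By Theorem 4.2 and (2.4), every design has infinite risk over $L^2(D)$.

**Example 6.2 (the square).** Keep $A=\Delta$ and $g=1/2$, but take $D=(0,\pi)^2$. Then $\Lambda$ consists of the sums of two odd squares. A prime $p\equiv1\pmod4$ has the form $j^2+k^2$, so $2p=(j+k)^2+(j-k)^2\in\Lambda$. The reciprocals of these primes have a divergent sum, and (M) holds. For one path observed at the times $t$ and $1$, Theorem 4.1 gives

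$$
\mathcal R(\mathcal D)=\begin{cases}\dfrac{\pi^2}{2(e^2-1)},&t\notin\mathbb Q,\\[2mm]\infty,&t\in\mathbb Q.\end{cases}
$$

For irrational $t$, Theorem 3.4 shows that these two snapshots determine every $f\in\Theta_K$ exactly, almost surely.

**Example 6.3 (the cube).** Take $D=(0,\pi)^3$, $A=\Delta$ and $g=1/2$. By Gauss's three-square theorem, the sums of three odd squares are exactly the numbers $\mu_k=8k-5$, $k\ge1$. In the product sine basis, the corresponding coefficients of $g$ are at least $c\mu_k^{-3/2}$, so Assumption 2(a) holds.

At the zeros $\zeta=-1+2\pi\mathrm ik$, $k\ne0$, of $\rho_1$ we have $|\rho_t(\zeta)|=e^t|\sin\pi kt|/(\pi|k|)$. For the quadratic irrational $t=1/\sqrt2$, this is at least $c/k^2$. Theorem 5.1 therefore gives $\mathcal R_n\asymp\Phi_n/N^2$ for the times $1/\sqrt2$ and $1$, uniformly in $n$, $N$ and $\varepsilon$.

## 7 Conclusions

We have determined what a second observation time contributes to source estimation in (1.1) under Assumption 1.

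- **Optimal error (Q1).** The bound $\|g\|^2/I$ holds even for complete trajectories, and exact snapshots attain it precisely under (M) and (Z). Under (M), moving one observation to a time outside a countable set is enough.
- **Obstructions (Q2).** For exponential $R$, under (M), commensurable times give the exact risk (4.1). If (M) fails and $R$ is absolutely continuous, finitely many fixed times gain at most a constant factor in the sample size.
- **Required precision (Q3).** For absolutely continuous $R$, white measurement errors force a risk of order at least $\Phi_n/N^2$ for the $n$-th coefficient. This order is attained under Assumption 2.

The cancellation relies on a known profile $g$ and a single driving Brownian motion. We do not claim the upper bound of Theorem 5.1 for spectra that satisfy (M) but not Assumption 2(a).

## Appendix

### A.1 Proof of Lemma 5.1

Choose $\gamma\in(0,1)$ with $\frac2{C_0}\log\frac{C_0}{4\gamma}\ge2T+1$, and put

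$$
C_2=1+C_0+\log(12eC_0^2),\qquad p=\lfloor b/(2C_2)\rfloor,\qquad h=\gamma p.
$$

For large $b$ we have $C_0\le h\le b/2$. On the half-plane $U=\{\operatorname{Re}z>-2h\}$, consider the Blaschke product

$$
B(z)=\prod_{k=1}^p\frac{z-\mu_k}{z+\mu_k+4h}.
$$

For $|z|\le h$,

$$
|B(z)|\le\prod_{k=1}^p\frac{\mu_k+h}{\mu_k+3h}\le\exp\Big(-\sum_{k=1}^p\frac{2h}{C_0k+3h}\Big)\le\exp\Big(-\frac{2h}{C_0}\log\frac{C_0p}{4h}\Big)\le e^{-(2T+1)h}.
$$

Let $B_k$ be the product with the $k$-th factor omitted. The separation and growth of the $\mu_k$ give

$$
|B_k(\mu_k)|\ge\frac{(k-1)!\,(p-k)!}{(6C_0^2p)^{p-1}}\ge\frac{(p-1)!}{(12C_0^2p)^{p-1}}\ge(12eC_0^2)^{-p}.
$$

The function $P=\sum_{k\le p}\Psi(\mu_k)B_k/B_k(\mu_k)$ agrees with $\Psi$ at $\mu_1,\dots,\mu_p$, and $|P|\le e^{C_2p-b}\le e^{-b/2}$ on $U$.

Hence $(\Psi-P)/B$ is bounded and holomorphic on $U$. Its modulus on $\partial U$ is at most $e^{2Th}+e^{-b/2}$, and the Phragmén–Lindelöf principle extends this bound to $U$. For $|z|\le h$ we conclude that

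$$
|\Psi(z)|\le e^{-b/2}+e^{-(2T+1)h}\big(e^{2Th}+e^{-b/2}\big)\le3e^{-h}.
$$

The lemma follows with $\eta=\gamma/(4C_2)$. ∎
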